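# Universal Portfolios without Horse Races

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vovk and Watkins showed that the Aggregating Algorithm, run in a market of $N$ stocks with the Dirichlet$(\frac12,\dots,\frac12)$ prior and any learning rate $\eta\le1$, loses at most $\frac{N-1}{2\eta}\ln T+O(1)$ more over $T$ trials than the best constant rebalanced portfolio. Their proof, like Cover and Ordentlich's for $\eta=1$, passes to horse-race markets, evaluates a Dirichlet integral and applies Stirling's formula. We prove the same theorem without any of these steps. The Cauchy–Schwarz inequality shows that every portfolio in a small box next to the best one earns at least $1/e$ of the best wealth, and the prior weight of the box is bounded by integrating $x^{-1/2}$.

## 1 INTRODUCTION

Cover's universal portfolio [4] competes with the best constant rebalanced portfolio on every sequence of prices. Cover and Ordentlich [5] proved that with the Dirichlet$(\frac12,\dots,\frac12)$ prior its extra loss is at most $\frac{N-1}{2}\ln T+O(1)$. Vovk and Watkins [11] treated this algorithm as the case $\eta=1$ of Vovk's Aggregating Algorithm (AA) [10] and obtained the bound $\frac{N-1}{2\eta}\ln T+O(1)$ for all $\eta\le1$. That result, Theorem 2 of [11], is the subject of this paper.

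The proofs we know that give this coefficient in arbitrary markets ([5], [11], and the exposition by Orabona [9]) share one plan. They first show that the worst markets are horse races, in which all stocks but one become worthless at each trial. They then estimate a ratio of Gamma functions, as in the analysis of the Krichevsky–Trofimov code [8].

Blum and Kalai [2] found a more direct argument for the uniform prior: portfolios near the best one are nearly as good, and there are many of them. Their neighbourhood is a copy of the simplex shrunk by a factor of about $T$, which gives the coefficient $N-1$ rather than $\frac{N-1}{2}$. Changing to the Dirichlet$(\frac12,\dots,\frac12)$ prior does not repair this, since near the centre of the simplex such a copy still has weight of order $T^{-(N-1)}$.

We follow Blum and Kalai's plan with a larger neighbourhood, a ball for the $\chi^2$ divergence. The main step is to pair each portfolio with a partner so that the best portfolio is proportional to their geometric mean. The partner cannot beat the best portfolio, and so the original portfolio cannot fall far behind it.

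The other ideas are classical. Bounding a mixture through the prior weight of a divergence ball is standard in information theory (see, e.g., Barron [1]), and the use of square-root coordinates for this prior goes back to Jeffreys [7].

Section 2 recalls the AA, Section 3 states the results, and Section 4 compares the argument with earlier ones. The proofs are in Section 5 and use no result from the papers cited.

## 2 AGGREGATING ALGORITHM

At each trial $t=1,2,\dots$ Learner picks an action $\gamma_t\in\Gamma$, Nature replies with an outcome $\omega_t\in\Omega$, and Learner loses $\lambda(\omega_t,\gamma_t)$. We only need the pool of constant experts, in which expert $\gamma\in\Gamma$ plays $\gamma$ at every trial and has total loss
$$\mathrm{Loss}_T(\gamma):=\sum_{t=1}^T\lambda(\omega_t,\gamma).$$

Given a learning rate $\eta>0$ and a probability distribution $P_0$ on $\Gamma$, put
$$Z_t:=\int_\Gamma e^{-\eta\,\mathrm{Loss}_t(\gamma)}P_0(d\gamma),\qquad P_t^*(d\gamma):=\frac{e^{-\eta\,\mathrm{Loss}_t(\gamma)}}{Z_t}P_0(d\gamma).$$
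Then $Z_0=1$, and in our application $0<Z_t<\infty$ for all $t$. The algorithm $\mathrm{AA}(\eta,P_0)$ chooses $\gamma_t$ so that
$$\forall\omega\in\Omega:\quad \lambda(\omega,\gamma_t)\le-\frac1\eta\ln\int_\Gamma e^{-\eta\lambda(\omega,\gamma)}P^*_{t-1}(d\gamma).\tag{1}$$
(In games where (1) cannot always be met, the AA allows a factor greater than 1 on the right. We will see that no such factor is needed here.) Its total loss over $T$ trials is denoted $\mathrm{Loss}_T(\mathrm{AA}(\eta,P_0))$.

The following fact is standard [10, 11]. Its proof is repeated in Subsection 5.1.

**Lemma 1** *If (1) holds at every trial, then*
$$\mathrm{Loss}_T(\mathrm{AA}(\eta,P_0))\le-\frac1\eta\ln Z_T.$$

## 3 COVER'S GAME

There are $N\ge2$ stocks (for $N=1$ there is only one portfolio and nothing to prove). An action is a *portfolio*, that is, a point of the simplex
$$\Gamma:=\{\gamma\in[0,1]^N\mid\gamma[0]+\dots+\gamma[N-1]=1\}.$$
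An outcome is any non-zero vector $\omega\in[0,\infty)^N$ of price relatives, and
$$\lambda(\omega,\gamma):=-\ln(\gamma\cdot\omega).$$
The constant experts are the constant rebalanced portfolios. From now on $P_0$ is the Dirichlet$(\frac12,\dots,\frac12)$ distribution. In the coordinates $\gamma[1],\dots,\gamma[N-1]$ its density is
$$\frac1{B_N}\prod_{n=0}^{N-1}\gamma[n]^{-1/2},\tag{2}$$
where $B_N$ is a normalizing constant whose value we will not need.

Condition (1) now reads
$$(\gamma_t\cdot\omega)^\eta\ge\int_\Gamma(\gamma\cdot\omega)^\eta P^*_{t-1}(d\gamma).$$
For $\eta\le1$ the function $x\mapsto x^\eta$ is concave, so by Jensen's inequality the condition is met by the mean $\gamma_t=\int_\Gamma\gamma\,P^*_{t-1}(d\gamma)$. This is Algorithm 1 of [11].

Fix $T\ge1$ and outcomes $\omega_1,\dots,\omega_T$. The wealth of expert $\gamma$ is
$$W(\gamma):=\prod_{t=1}^T(\gamma\cdot\omega_t)=e^{-\mathrm{Loss}_T(\gamma)}.$$
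We call a portfolio *positive* if all its entries are positive. The function $W$ is continuous, and $W(\gamma)>0$ for positive $\gamma$. Hence $W$ attains its maximum over $\Gamma$ at some $\delta$, possibly on the boundary, and $W(\delta)>0$.

For a positive portfolio $\gamma$ define the $\chi^2$ divergence
$$D(\gamma):=\sum_{n=0}^{N-1}\frac{(\gamma[n]-\delta[n])^2}{\gamma[n]}=\sum_{n=0}^{N-1}\frac{\delta[n]^2}{\gamma[n]}-1.\tag{3}$$
The next two lemmas (proven in Subsections 5.2 and 5.3) say that portfolios with small $D$ are nearly optimal and have substantial prior weight. Neither involves the learning rate.

**Lemma 2** *Every positive portfolio $\gamma$ satisfies*
$$W(\gamma)\ge\frac{W(\delta)}{(1+D(\gamma))^{T}}.$$

**Lemma 3** *The positive portfolios $\gamma$ with $D(\gamma)\le1/T$ have $P_0$-measure at least $\epsilon_NT^{-\frac{N-1}2}$, where $\epsilon_N:=(3N^2)^{-(N-1)}/B_N$.*

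Together they give the theorem of Vovk and Watkins (see Subsection 5.4).

**Theorem 1** *For every $\eta\in(0,1]$, every sequence of outcomes and every $T=1,2,\dots$,*
$$\mathrm{Loss}_T(\mathrm{AA}(\eta,P_0))\le\inf_{\gamma\in\Gamma}\mathrm{Loss}_T(\gamma)+\frac{N-1}{2\eta}\ln T+c,$$
*where $c=c(\eta,N):=1+\frac1\eta\ln\frac1{\epsilon_N}$. This holds for both loss functions $-\ln(\gamma\cdot\omega)$ and $\ln\frac{\|\omega\|_\infty}{\gamma\cdot\omega}$.*

## 4 DISCUSSION

Every proof of Theorem 1 that we know begins with Lemma 1. After it, the proof in [11] needs four further ingredients:

- the reverse Minkowski inequality, to pass to horse races;
- the form of the best portfolio in a horse race;
- the expression of the Dirichlet integral through Gamma functions;
- Stirling's formula, applied uniformly over the numbers of wins of the $N$ horses.

Here these are replaced by one use of Cauchy–Schwarz and the integral of $x^{-1/2}$ over an interval. The argument also shows where the coefficient comes from: the box in Subsection 5.3 has $N-1$ sides, and each contributes a factor of order $T^{-1/2}$ to its weight, wherever $\delta$ lies.

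The theorem in [11] leaves $c$ unspecified, and we have not tried to make it small. For $\eta=1$ the exact horse-race calculation in [5] gives a better additive constant than ours.

We do not claim the inequality of Lemma 2 as new. It also follows from the bound $W(\gamma)\ge W(\delta)e^{-T\,\mathrm{KL}(\delta\|\gamma)}$, which can be derived from Jensen's inequality and the Kuhn–Tucker conditions for $\delta$ (cf. Cover [3] and [6], Chapter 16). The pairing argument needs no differentiation and no separate treatment of zero entries of $\delta$. We have not seen it, or this route to Theorem 1, in the literature.

The bounds of [11] for countable pools and $\eta\le1$, including the one for the long-short game, need neither Lemma 2 nor Lemma 3. The Jensen step and Lemma 1 remain valid when the experts' actions vary with $t$ and when $\gamma\cdot\omega$ is replaced by $1+\gamma\cdot\omega$. For a countable pool $Z_T$ is a sum, and those bounds follow by keeping one of its terms.

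## 5 PROOFS

### 5.1 PROOF OF LEMMA 1

At $\omega=\omega_t$ the integral in (1) equals $Z_t/Z_{t-1}$, so
$$\lambda(\omega_t,\gamma_t)\le\frac1\eta(\ln Z_{t-1}-\ln Z_t).$$
Sum over $t=1,\dots,T$ and use $Z_0=1$. ∎

### 5.2 PROOF OF LEMMA 2

Put $s:=1+D(\gamma)$ and define the partner $\gamma'$ of $\gamma$ by
$$\gamma'[n]:=\frac{\delta[n]^2}{s\,\gamma[n]}.$$
By (3), $\gamma'$ is a portfolio. Since $\delta[n]=\sqrt{s\,\gamma[n]\gamma'[n]}$ and $\omega_t[n]\ge0$, the Cauchy–Schwarz inequality gives
$$(\delta\cdot\omega_t)^2\le s\,(\gamma\cdot\omega_t)(\gamma'\cdot\omega_t).$$
Multiplying over $t$ and using the optimality of $\delta$, we obtain
$$W(\delta)^2\le s^T\,W(\gamma)W(\gamma')\le s^T\,W(\gamma)W(\delta).$$
Divide by $s^TW(\delta)$. ∎

### 5.3 PROOF OF LEMMA 3

Since $P_0$ is symmetric in the stocks, we may assume $\delta[0]\ge1/N$. Put $r:=1/(6N^2\sqrt T)$ and consider the box
$$\sqrt{\delta[n]}<\sqrt{\gamma[n]}<\sqrt{\delta[n]}+r,\qquad n=1,\dots,N-1,$$
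with $\gamma[0]:=1-\gamma[1]-\dots-\gamma[N-1]$. In this box, for $n\ge1$,
$$0<\gamma[n]-\delta[n]\le r\left(\sqrt{\gamma[n]}+\sqrt{\delta[n]}\right)\le\min\left(3r,\;2r\sqrt{\gamma[n]}\right).$$
Summing the first bound gives $0<\delta[0]-\gamma[0]\le3Nr\le\frac1{2N}$, and so $\gamma[0]\ge\frac1{2N}$. Every point of the box is therefore a positive portfolio. Using the second bound for the terms $n\ge1$ of (3), we find
$$D(\gamma)\le2N(3Nr)^2+4Nr^2\le22N^3r^2\le\frac1T.$$

To bound the measure of the box from below, drop the factor $\gamma[0]^{-1/2}\ge1$ from (2). The integral then splits into $N-1$ factors of the form $\int_{u^2}^{(u+r)^2}x^{-1/2}dx=2r$. So the measure is at least
$$\frac{(2r)^{N-1}}{B_N}=\epsilon_NT^{-\frac{N-1}2}.\qquad∎$$

### 5.4 PROOF OF THEOREM 1

Since $(1+1/T)^T\le e$, Lemma 2 gives $W(\gamma)\ge W(\delta)/e$ on the set in Lemma 3. Hence
$$Z_T=\int_\Gamma W(\gamma)^\eta P_0(d\gamma)\ge\epsilon_NT^{-\frac{N-1}2}\left(\frac{W(\delta)}e\right)^\eta.$$
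Substituting this in Lemma 1 proves the theorem for the loss function $-\ln(\gamma\cdot\omega)$, because $-\ln W(\delta)=\inf_\gamma\mathrm{Loss}_T(\gamma)$.

The second loss function differs from the first by $\ln\|\omega\|_\infty$, which does not depend on the action. This term cancels from $P_t^*$, from (1), and from the two sides of the theorem. ∎
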